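# The Depth of Dendrogram Inversions under OWA-based Linkages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered Weighted Averaging (OWA) operators let us replace the minimum in single linkage with a smoothed one, but the resulting dendrograms may have inversions. We ask by what factor the merge height can fall. If the $i$-th smallest distance has a weight proportional to $c_i$, where $c_1\ge c_2\ge\dots$, we prove that this factor is bounded over all metric datasets if and only if $\sum_i ic_i<\infty$ or $\inf_m mc_m/(c_1+\dots+c_m)>0$. These are exactly the cases in which the procedure follows single or average linkage up to a constant. In particular, $c_i=i^{-\alpha}$ allows arbitrarily deep inversions precisely for $1\le\alpha\le2$. For the mean of the $k$ smallest distances, we show that the worst factor is $\exp(\Theta(k^{1/4}))$.

## 1. Introduction

An agglomerative clustering algorithm repeatedly joins the two nearest clusters, and a dendrogram displays the distances at which this happens. If one of these heights is smaller than an earlier one, we speak of an *inversion*.

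OWA-based linkages [1, 2] measure the distance between two clusters by a weighted mean of the sorted distances between their points. Those that favour the nearest pairs are of particular interest: together with a correction for unequal cluster sizes, they performed well in the experiments of [3].

For the Lance–Williams family [4], Milligan [5] gave conditions that exclude inversions. The corresponding study of OWA-based linkages was begun by Gagolewski, Cena, James, and Beliakov [6]. They showed that a coefficient sequence applied from the smallest distance upwards gives a Lance–Williams linkage only in the single and average cases. For sequences applied from the largest distance downwards, they gave conditions that exclude inversions. They also found four points on which the mean of the two smallest distances falls from $0.7$ to $0.6$.

That example suggests a question which we have not seen asked: *how deep can an inversion be?* If heights fall by at most a modest factor, they still indicate the scale at which clusters form. If the factor is unbounded, they need not.

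Earlier work concerns the existence of inversions [5, 6] or, for variants of Ward's method, their frequency [7]. The closest quantitative result we know is due to Laber and Batista [8], who bound the diameter of an average linkage cluster by a logarithmic multiple of the current height.

Section 2 defines the depth of inversions. Section 3 characterises the smoothed minima for which it is finite. Section 4 determines its growth for the mean of the $k$ smallest distances, and Section 5 lists what remains open.

## 2. Hierarchical Clustering and Inversion Depth

A *dataset* is a finite family of points in a space with metric $\rho$. Repeated points are allowed, and a group of coincident points is called a *blob*.

**Definition 1** ([6], where the operator is denoted $\mathrm{OWA}'_{\boldsymbol c}$). Let $\boldsymbol c=(c_1,c_2,\dots)$ with $c_1=1$ and $c_i\ge0$, and put $S_m=c_1+\dots+c_m$. If $x_1\le\dots\le x_m$ are the $m=|U||V|$ distances between clusters $U$ and $V$, then
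$$d(U,V)=\frac1{S_m}\sum_{i=1}^m c_ix_i .$$

We call $d$ a *smoothed minimum* if $\boldsymbol c$ is nonincreasing. The sequences $(1,0,0,\dots)$ and $(1,1,1,\dots)$ give the single linkage $d_{\rm MIN}$ and the average linkage $d_{\rm AMean}$. Every smoothed minimum satisfies
$$\frac{mc_m}{S_m}\,d_{\rm AMean}(U,V)\le d(U,V)\le d_{\rm AMean}(U,V), \tag{1}$$
the second bound being Chebyshev's sum inequality.

A *run* starts from the partition $\mathcal C^{(0)}$ into singletons. Step $j$ produces $\mathcal C^{(j)}$ by merging two clusters of $\mathcal C^{(j-1)}$ that minimise $d$, and this minimum is the *height* $h_j$. Let $\delta_j$ be the least distance between points in different clusters of $\mathcal C^{(j-1)}$.

**Definition 2.** The *inversion depth* $\Delta(\boldsymbol c)$ is the least $K\ge1$ such that $h_i\le Kh_j$ for all $i\le j$, in every run on every dataset. The *stretch* $\sigma(\boldsymbol c)$ is the least $K$ such that always $h_j\le K\delta_j$. Either is $\infty$ if no such $K$ exists.

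Thus $\Delta(\boldsymbol c)=1$ means that there are no inversions. Since $\delta_i\le\delta_j\le h_j$ for $i\le j$, we have $\Delta(\boldsymbol c)\le\sigma(\boldsymbol c)$.

**Remark 3.** In each dataset constructed below, the claimed inversion occurs in *every* run. There are finitely many merge orders and $d$ is continuous in the data, so every run on a sufficiently small perturbation is also a run on the original dataset. Hence our lower bounds rely neither on tie-breaking nor on repeated points.

## 3. OWA Linkages with Bounded Inversions

The two Lance–Williams linkages singled out in [6] turn out to account for all smoothed minima of finite depth.

**Theorem 4.** For a nonincreasing $\boldsymbol c$, the following are equivalent:

1. $\Delta(\boldsymbol c)<\infty$.
2. The depth is finite when only Euclidean datasets, of arbitrary dimension, are considered.
3. Either $\sum_i ic_i<\infty$ or $\theta:=\inf_m mc_m/S_m>0$.
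4. There are $K<\infty$ and $d^*\in\{d_{\rm MIN},d_{\rm AMean}\}$ such that, in every run, each $h_j$ is within a factor of $K$ of the least $d^*$-distance between two clusters of $\mathcal C^{(j-1)}$.

We need three lemmas, of which the first two do not require $\boldsymbol c$ to be monotone. When $S_\infty=\sum_ic_i<\infty$, write $\tau_s=1-S_s/S_\infty$. In any evaluation of $d$, the distances of rank greater than $s$ have total weight at most $\tau_s$.

**Lemma 5.** Assume $S_\infty<\infty$. Let $U\ni u$ and $V\ni v$ be different clusters of a partition $\mathcal C^{(j)}$ in a run, with sorted distances $x_1\le x_2\le\dots$. Put $\delta=\rho(u,v)$ and $\ell=|U|+|V|-1$. Then:

(a) $d(U,V)\le\delta\prod_{s=1}^{\ell-1}(1+\tau_s)\le2^{\ell-1}\delta$;

(b) $x_i\le2^{i-1}\delta$ for all $i$;

(c) if $h_1,\dots,h_j\le H$, then $x_i\le\delta+(i-1)H$ for all $i$.

*Proof.* For $t\le j$, let $U_t,V_t\in\mathcal C^{(t)}$ be the clusters of $u$ and $v$. Put
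$$D_t=d(U_t,V_t),\qquad \ell_t=|U_t|+|V_t|-1,\qquad H_s=\max\{D_t: t\le j,\ \ell_t\le s\}.$$
Then $H_1=\delta$ and $h_{t+1}\le D_t$.

At each merge, draw an edge between a closest pair of points of the two merged clusters. Its length is at most the height of the merge, and every cluster is spanned by a tree of such edges. List the points of $U\cup V$ other than $u,v$ as $p_1,p_2,\dots$, in the order in which they join $u$ or $v$. Order the points that join in the same step so that each is attached by an edge to $u$, to $v$, or to an earlier point.

Before $p_s$ joins we have $\ell_t\le s$, and its attaching edge is drawn no later than the step in which it joins. That edge therefore has length at most $H_s$.

For $i\le\ell_t$, the points $u,v,p_1,\dots,p_{i-1}$ form at least $i$ pairs in $U_t\times V_t$, and for $i=\ell_t$ they form all the pairs. These points are connected by their attaching edges together with $uv$. By the triangle inequality, the $i$-th smallest distance between $U_t$ and $V_t$ is thus, for every $i$, at most
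$$\delta+\sum_{s<\min\{i,\ell_t\}}H_s. \tag{2}$$
Bounding each attaching edge by $H$ instead gives (c).

Taking the weighted mean of (2) yields $D_t\le\delta+\sum_{s<\ell_t}\tau_sH_s$. Hence $H_l\le\delta+\sum_{s<l}\tau_sH_s$ for all $l$, and by induction $H_l\le\delta\prod_{s<l}(1+\tau_s)\le2^{l-1}\delta$. This proves (a), and (b) follows from (2). ∎

**Lemma 6.** If $S_\infty<\infty$ and $\sum_iic_i=\infty$, then there are arbitrarily deep inversions in $\mathbb R^3$.

*Proof.* Call a set of distinct points in the plane *generic* if it has only one run. Generic sets are dense. Indeed, a tie implies one of finitely many nontrivial linear relations between the pairwise distances. The distances are analytic on the connected set of configurations of distinct points. They are also linearly independent, because $\|y_p-y_q\|$ is the only one that is not differentiable where just $y_p$ and $y_q$ coincide. So each relation holds on a null set.

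We first show that $h_j/\delta_j$ is unbounded over generic sets. Suppose that it never exceeds some $K\ge1$. Take a generic set $y_1,\dots,y_a$ with $y_i$ within $1/4$ of $(i,0)$. All its $\delta_j$ are below $2$, so all its heights are below $2K$. Now add the point $(-3K,0)$. Its distance from $y_i$ exceeds $2K+i$, so it stays alone until the last step, and the enlarged set is generic. In that last step,
$$\delta_j\le3K+2\qquad\text{and}\qquad h_j\ge\frac1{S_\infty}\sum_{i\le a}ic_i .$$
For large $a$ this is a contradiction.

Consequently, for any $K\ge1$, rescaling gives a generic set $Y$ and a step $j$ with $\delta_j=1$ and $h_j>K+1$. Let $u,v$ be points that attain $\delta_j$. Add a blob $W$ of $w$ points at distance $K$ directly above $u$, and let $R$ be the diameter of the new dataset. For some $\eta\in(0,1)$, all points of $Y\setminus\{u\}$ are at least $K+\eta$ away from $W$. Choose $w$ so that $\tau_wR<\eta$. Then every $U\subseteq Y$ containing $u$ satisfies
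$$K\le d(U,W)<K+\eta .$$

Any run first assembles $W$ and then follows the run on $Y$ until $W$ takes part in a merge. As $h_j>K+1$, this happens before step $j$ of the run on $Y$. The partner of $W$ is the current cluster $U$ of $u$, and the height is at least $K$.

Let $V\ne U$ be the cluster of $v$ at that moment, and let $\ell=|U|+|V|-1$. Lemma 5(a) gives $K\le d(U,V)\le2^{\ell-1}$. For $i\le w$, the $i$-th smallest distance between $U\cup W$ and $V$ is at most $K+1$, owing to the pairs in $W\times\{v\}$. It is also at most $2^{i-1}$: for $i\le\ell$ by Lemma 5(b), and for $i>\ell$ because $2^{i-1}\ge2K\ge K+1$. The next height is therefore at most
$$d(U\cup W,V)\le\sum_{i\ge1}c_i\min\{2^{i-1},K+1\}+1 .$$
By dominated convergence, this is $o(K)$ as $K\to\infty$. ∎

The next construction uses blobs of rapidly growing size along a ray, a device that also appears in [8].

**Lemma 7.** If $\boldsymbol c$ is nonincreasing, $S_\infty=\infty$, and $\theta=0$, then there are arbitrarily deep inversions in Euclidean spaces.

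*Proof.* Fix $L\ge1$ and let $z_l=(3/2)^l$. As $S_\infty=\infty$, there are integers $1=a_0<a_1<\dots<a_L$ with
$$a_l\ge10a_{l-1}\qquad\text{and}\qquad S_{a_l}\ge10S_{a_{l-1}^2}.$$
Put $a_{-1}=0$ and $S_0=0$. As $\theta=0$, there is $m$ with
$$4a_L^2z_L\cdot mc_m/S_m\le1. \tag{3}$$
Take $m+1$ mutually orthogonal rays from the origin. On each of them, place a blob $P_l$ of size $a_l-a_{l-1}$ at distance $z_l$ from the origin, for $l=0,\dots,L$. Call $P_0\cup\dots\cup P_l$ a *stem of level $l$*.

The blobs are assembled first. We claim that from then on, until all the stems have level $L$, every merge extends a stem by the next blob on its ray. Assume this has been so up to now, and let $l$ be the lowest level of a current stem. If $l<L$, then by (1) that stem can be extended at a height of at most $z_l/2+z_l/10=0.6z_l$. Merges of any other kind are higher:

- Two unabsorbed blobs on one ray, or a stem and a blob on its ray other than the next one, are at least $z_{l+2}-z_{l+1}=0.75z_l$ apart.
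- An unabsorbed blob is at least $z_{l+1}$ away from all the other rays.
- Two stems form at least $a_l$ pairs, of which at most $a_{l-1}^2$ are closer than $z_l$. Their linkage is at least $z_l(1-S_{a_{l-1}^2}/S_{a_l})\ge0.9z_l$.

This proves the claim. By the last estimate with $l=L$, the first merge of two rays has a height of at least $0.9z_L$.

From now on, clusters consist of whole rays. Let $\pi$ be the largest product of the numbers of rays in two different clusters. It starts at $1$, at most doubles in each step, and is at least $m$ just before the last merge. So at some point $m\le\pi\le2m$. The two clusters attaining $\pi$ then form at most $2ma_L^2$ pairs. All of these are at distance at most $2z_L$, and at least $m$ are at distance $\sqrt2$. By (3), the next height is at most
$$\sqrt2+2z_L\cdot2ma_L^2\cdot c_m/S_m<3 .$$
The height has fallen by a factor of at least $0.3(3/2)^L$. ∎

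*Proof of Theorem 4.* The implication 1 ⇒ 2 is trivial, and 2 ⇒ 3 follows from Lemmas 6 and 7.

For 3 ⇒ 4, suppose first that $\sum_iic_i<\infty$. Lemma 5(a), applied to a pair attaining $\delta_j$, gives
$$\sigma(\boldsymbol c)\le\prod_{s\ge1}(1+\tau_s)\le\exp\Big(\frac1{S_\infty}\sum_i(i-1)c_i\Big)<\infty, \tag{4}$$
so we may take $d^*=d_{\rm MIN}$. If instead $\theta>0$, then by (1) we may take $d^*=d_{\rm AMean}$ and $K=1/\theta$.

Finally, both choices of $d^*$ satisfy $d^*(U\cup V,Z)\ge\min\{d^*(U,Z),d^*(V,Z)\}$. Hence no merge decreases the least $d^*$-distance between clusters, which gives 4 ⇒ 1. ∎

**Corollary 8.** For $c_i=i^{-\alpha}$ with $\alpha\ge0$, we have $\Delta(\boldsymbol c)=\infty$ if and only if $1\le\alpha\le2$.

Indeed, $\theta>0$ exactly when $\alpha<1$, and $\sum_iic_i<\infty$ exactly when $\alpha>2$. So the depth is finite under both light and heavy smoothing, and infinite in between.

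**Example 9.** For the mean of the two smallest distances, the example in [6] has the ratio $7/6$. The exact depth is $3/2$. The upper bound is (4). For the lower bound, take four points with
$$\rho_{12}=1,\qquad\rho_{13}=\rho_{24}=1+\varepsilon,\qquad\rho_{14}=\rho_{23}=2,\qquad\rho_{34}=3/2 .$$
For small $\varepsilon>0$, this is a metric and the heights are $1,\ 3/2,\ 1+\varepsilon$. The upper bound needs the triangle inequality: replacing $2$ and $3/2$ by $2K$ and $K$ gives the heights $1,\ K,\ 1+\varepsilon$.

**Remark 10.** A finite stretch $\sigma$ controls the whole dendrogram. Suppose that two points are first joined in step $j$. Every path between them has an edge of length at least $\delta_j\ge h_j/\sigma$. The tree from Lemma 5 connects them by edges of length at most $\sigma h_j$. Single linkage therefore joins them at a height within a factor of $\sigma$ of $h_j$. For $c_i=2^{1-i}$, for instance, (4) gives $\sigma<2.39$.

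## 4. The Mean of the k Smallest Distances

Let $\boldsymbol e_k$ consist of $k$ ones followed by zeros, so that $d(U,V)$ is the mean of the $\min\{k,|U||V|\}$ smallest distances. The bound (4) is exponential in $k$. The true depth is much smaller, but it exceeds every polynomial.

**Theorem 11.** There is an absolute constant $B$ such that, for all sufficiently large $k$,
$$\exp(k^{1/4}/9)\le\Delta(\boldsymbol e_k)\le\sigma(\boldsymbol e_k)\le\exp(Bk^{1/4}).$$
The lower bound already holds in $\mathbb R^3$.

### 4.1. The lower bound

Blobs of $\sqrt k$ points see each other as under single linkage, whereas a lone point sees up to $\sqrt k$ such blobs as under average linkage. A chain of blobs can therefore grow away from a nearby point without absorbing it.

*Proof of the lower bound.* Put
$$r=\lceil\sqrt k\,\rceil,\quad T=\Big\lfloor\frac k{8r}\Big\rfloor\ge1,\quad\lambda=\frac1{2\sqrt T},\quad z_t=(1+\lambda)^{t-1},\quad L=z_{T+1}.$$
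For $t\le T$, we have $(1+\lambda)^t\ge1+\lambda t$ and $\lambda(1+\lambda t)\le3/4$. Hence
$$\frac1t\sum_{i\le t}z_i\ \ge\ z_t\frac{1-(1+\lambda)^{-t}}{\lambda t}\ \ge\ \frac{z_t}{1+\lambda t}\ >\ \lambda z_t=z_{t+1}-z_t. \tag{5}$$

Choose $k+1$ *hubs* in $\mathbb R^3$, no four of them coplanar, and join every two by a segment. Segments meet only at common hubs. After a dilation, we may assume that:

- each midpoint is more than $10L$ away from all the other segments;
- halves of different segments that end at different hubs are more than $10L$ apart.

Orient each segment and put the origin at its midpoint. Place on it single points $v$ at $0$ and $v'$ at $-0.4L$, and blobs $P_1,\dots,P_T$ of size $r$ at $z_1,\dots,z_T$. Fill the two outer parts, with coordinates at most $-0.9L$ and at least $L$, with blobs of size $k$ spaced less than $\lambda$ apart, endpoints included.

The size-$k$ blobs on the outer parts meeting at hub $p$ form its *body*. Let $G_p$ consist of this body and, from each incident segment, either $v,v'$ or all the $P_t$, according to whether $p$ is the negative or the positive end.

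We use two facts. First, the linkage of two unions of blobs is their least distance, because $r^2\ge k$. Second, for $p\ne q$, at most $2rT\le k/4$ pairs in $G_p\times G_q$ are closer than $0.9L$. Hence
$$d(U,V)\ge\tfrac34\cdot0.9L>L/2\quad\text{if }U\subseteq G_p\text{ contains the body and }V\subseteq G_q. \tag{6}$$

Every run now proceeds in three phases.

1. The blobs and then the bodies are assembled, as all distances below $\lambda$ occur inside them.
2. On each segment, the cluster $P_1\cup\dots\cup P_t$ absorbs $P_{t+1}$, or joins the adjacent body if $t=T$, at height $\lambda z_t\le L/3$. No other merge intervenes. The later gaps in the chain are wider, and $v$ is farther than $\lambda z_t$ from every later blob. By (5), $d(\{v\},P_1\cup\dots\cup P_t)>\lambda z_t$ as well, since $rt\le k$. All the remaining linkages are at least $0.4L$, by construction or by (6).
3. Each $v$ joins its $v'$ at height $0.4L$. By (6), these pairs then join their own bodies, at height $L/2$.

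At this point, the clusters are $G_1,\dots,G_{k+1}$. The last merge of the run joins two nonempty families of them, and at least $k$ segments lead from one family to the other. On each such segment, $v$ and $P_1$ are at distance $1$. So the last height is at most $1$, and
$$\Delta(\boldsymbol e_k)\ge L/2=\tfrac12(1+\lambda)^T\ge\tfrac12e^{\sqrt T/3}.$$
Since $\sqrt T/3\sim k^{1/4}/(3\sqrt8)$ and $3\sqrt8<9$, the bound follows. ∎

### 4.2. The upper bound

Say that a cluster is *$H$-built* if all the merges that formed it had heights at most $H$. Its *subclusters* are the clusters of the run contained in it, including itself and the singletons. Below, $f$ is a real 1-Lipschitz function on the dataset, $\bar f(W)$ is its mean over $W$, and $\gamma=1/20$.

Small clusters are formed as under average linkage. We need an exponential tail bound for them, which refines the logarithmic diameter bound of [8]. The proof is the stopping-time argument of John and Nirenberg [9].

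**Lemma 12.** If $W$ is 1-built and $|W|\le\sqrt k$, then
$$\sum_{p\in W}|f(p)-\bar f(W)|\le2|W|\qquad\text{and}\qquad\sum_{p\in W}e^{\gamma|f(p)-\bar f(W)|}\le3|W|.$$

*Proof.* Both claims are trivial for singletons. If a subcluster was formed by merging $A$ and $A'$, then $|A||A'|\le k$, so the mean of $|f(p)-f(p')|$ over $A\times A'$ is at most $1$. Thus $|f-\bar f(A')|$ has mean at most $1$ over $A$, and vice versa. Moreover, $\bar f(A\cup A')$ is within $1$ of both $\bar f(A)$ and $\bar f(A')$. The first claim follows.

For the second, use induction on $|W|$. Let $Z_1,Z_2,\dots$ be the maximal subclusters with $|\bar f(Z_i)-\bar f(W)|>9$. They are disjoint and proper, and comparison with their parents gives $|\bar f(Z_i)-\bar f(W)|\le10$. By the first claim, $\sum_i|Z_i|\le\frac29|W|$. Every point outside them has $|f(p)-\bar f(W)|\le9$. The sum in question is therefore at most $(e^{9/20}+\frac29\cdot3e^{1/2})|W|<3|W|$. ∎

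Next we show that the chains of Section 4.1 are about as thin as possible: apart from a logarithmic term, extending a cluster by a length $H$ costs at least a constant multiple of $\sqrt k$ points.

**Lemma 13.** There is an absolute constant $\kappa$ with the following property. Let $k\ge2$ and $H>0$, let $C$ be $H$-built with $|C|\le k$, and let $\min_Cf\le y\le y'\le\max_Cf$. If at most $w$ points of $C$ have $f(p)\in(y,y']$, then
$$y'-y\le\kappa H\big(w/\sqrt k+\log k\big).$$

*Proof.* Rescale so that $H=1$, and put $\Lambda=20\log(100k)$. We may assume that $y'-y>2\Lambda$. Fix $z\in[y+\Lambda,y'-\Lambda]$ and define
$$\phi(A)=\sum_{p\in A}e^{-\gamma|f(p)-z|}\le|A| .$$
We claim that $\phi(C)\ge\sqrt k/12$.

Partition $C$ into *atoms*, its maximal subclusters of size at most $\sqrt k$. Call an atom $W$ *left* if $\bar f(W)\le z$, and *right* otherwise. By Lemma 12, $f$ differs from its mean on an atom by at most $20\log(3\sqrt k)<\Lambda$. Hence both kinds occur. A minimal subcluster containing atoms of both kinds was formed by merging a union $A$ of left atoms with a union $A'$ of right atoms, and $|A|+|A'|>\sqrt k$.

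For a left atom $W$, Lemma 12 gives
$$\sum_{p\in W}e^{\gamma(f(p)-z)}\le3|W|e^{-\gamma|\bar f(W)-z|}\le3e^{2\gamma}\phi(W).$$
The last step is Jensen's inequality, as the mean of $|f-z|$ over $W$ is at most $|\bar f(W)-z|+2$. A symmetric bound holds for right atoms. Since $d(A,A')\le1$, another use of Jensen's inequality yields
$$e^{-\gamma}\min\{k,|A||A'|\}\le\sum_{p\in A,\,p'\in A'}e^{-\gamma\rho(p,p')}\le\sum_{p\in A}e^{\gamma(f(p)-z)}\sum_{p'\in A'}e^{\gamma(z-f(p'))}\le9e^{4\gamma}\phi(A)\phi(A').$$
Hence $\min\{k,|A||A'|\}\le12\phi(A)\phi(A')$. If the minimum is $k$, then $\phi(C)\ge\sqrt{k/12}$. Otherwise $\phi(A)\ge|A|/12$ and $\phi(A')\ge|A'|/12$. The claim holds in both cases.

The points with $f(p)\notin(y,y']$ contribute at most $ke^{-\gamma\Lambda}=1/100$ to $\phi(C)$, so the others contribute at least $\sqrt k/24$. Now integrate over $z$. Each point contributes at most $2/\gamma=40$, and therefore $(y'-y-2\Lambda)\sqrt k/24\le40w$. ∎

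*Proof of the upper bound in Theorem 11.* Fix a step $j$ and points $u,v$ attaining $\delta_j$. If $\delta_j=0$, then $h_j=0$ by Lemma 5(a), so we may assume $\delta_j=1$. For $t<j$, let $U_t,V_t\in\mathcal C^{(t)}$ be the clusters of $u$ and $v$. With $f=\rho(u,\cdot)$ and $g=\rho(v,\cdot)$, inequality (1) gives
$$h_{t+1}\le d(U_t,V_t)\le Y_t:=1+\bar f(U_t)+\bar g(V_t).$$
Let $t^*<j$ be the last time at which $|U_t||V_t|\le k$, and put $Y=\max_{t\le t^*}Y_t$.

If $t^*=j-1$, then $h_j\le Y$. Otherwise, Lemma 5(c) gives $d(U_{t^*+1},V_{t^*+1})\le kY$. From then on, $d(U_t,V_t)$ is the mean of the $k$ smallest members of a growing multiset, so it cannot increase. In both cases $h_j\le kY$, and it remains to show that $\log Y=O(k^{1/4})$.

Let $J\ge0$ be an integer with $2^J<Y$. For $0\le i\le J$, let $t_i\le t^*$ be the first time at which $Y_t>2^i$, and put $t_{-1}=0$. The cluster $U_{t_i}$ is $2^i$-built. Write
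$$a_i=|U_{t_i}|\le k,\qquad w_i=a_i-a_{i-1},\qquad R_i=\max_{U_{t_i}}f,$$
so that $a_{-1}=1$ and $R_{-1}=0$. Lemma 13 gives $R_i-R_{i-1}\le\kappa2^i(w_i/\sqrt k+\log k)$. Summing, we get
$$2^{-i}R_i\le\kappa\Big(2\log k+k^{-1/2}\sum_{l=0}^i2^{l-i}w_l\Big). \tag{7}$$

Furthermore, $\bar f(U_{t_q})\le\sum_{i=0}^qw_iR_i/a_i$. Using the subadditivity of the square root, the bound $\sum_{n\ge0}2^{-n/2}<4$, and then (7), we obtain
$$\sum_{q=0}^J\sqrt{2^{-q}\bar f(U_{t_q})}\le4\sum_{i=0}^J\sqrt{\frac{2^{-i}R_iw_i}{a_i}}\le4\sqrt\kappa\left(\sqrt{2\log k}\,\sum_i\sqrt{\frac{w_i}{a_i}}+k^{-1/4}\sum_{l\le i}2^{(l-i)/2}\sqrt{\frac{w_lw_i}{a_i}}\right).$$

Since $w_i/a_i\le\log(a_i/a_{i-1})$, the Cauchy–Schwarz inequality bounds the first sum in the bracket by $\sqrt{(J+1)\log k}$. For the second, note that for $l\le i$,
$$\sqrt{\frac{w_lw_i}{a_i}}\le\frac12\Big(\frac{w_l}{\sqrt{a_l}}+\frac{w_i}{\sqrt{a_i}}\Big)\qquad\text{and}\qquad\frac{w_i}{\sqrt{a_i}}\le2(\sqrt{a_i}-\sqrt{a_{i-1}}).$$
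The second sum is thus at most $8\sqrt k$. The same estimates hold for $g$ and $V_t$.

Finally, $Y_{t_q}>2^q$ implies
$$1<2^{-q/2}+\sqrt{2^{-q}\bar f(U_{t_q})}+\sqrt{2^{-q}\bar g(V_{t_q})}.$$
Summing over $q=0,\dots,J$ gives
$$J+1\le4+8\sqrt\kappa\Big(\sqrt{2(J+1)}\,\log k+8k^{1/4}\Big).$$
Hence $J=O(k^{1/4}+\log^2k)=O(k^{1/4})$, as required. ∎

## 5. Conclusion and Future Work

A smoothed minimum has inversions of bounded depth exactly when its merge heights follow single or average linkage up to a constant factor, and this can be read off its coefficient sequence. For the mean of the $k$ smallest distances, both the depth and the stretch are $\exp(\Theta(k^{1/4}))$. These are worst-case statements; the depth on random samples may be far smaller.

For summable coefficients, Lemma 6 and (4) show that the criterion $\sum_iic_i<\infty$ needs no monotonicity and is the same in $\mathbb R^3$ as in general metric spaces. Lemma 7, however, uses unboundedly many dimensions. We do not know whether $c_i=1/i$ has finite depth in each fixed dimension.

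The sharp constant in the exponent of Theorem 11 also remains open, as does the characterisation for sequences that are neither summable nor nonincreasing.
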